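\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\asinh}{arcsinh}

\begin{document}

\title{Information transfer through random scattering networks:\\
a maximum-flow principle and the limits of the linear capacity law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We calculate the information $C$ that waves carry through a disordered medium
without assuming that the Green matrix is Gaussian. The medium is a network of
independent chaotic cavities, with or without time-reversal symmetry, of arbitrary
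geometry and with arbitrary absorption. For Gaussian signals that are independent
in different input links, we prove that $C$ is the maximum of an explicit concave
function over flows in the network. At every power, the mean error is at most a
constant times $\Delta$, the sum of the logarithms of the mode numbers of all
cavities and links. For a lossless diffusive network of conductance $g\gg\Delta$
and arrays of $n=O(g)$ antennas, the known Gaussian formula acquires one universal
correction, which accounts for the higher-order mesoscopic correlations. For
uncorrelated antennas at signal to noise ratio $\rho$, the law $\av{C}\propto n$
then crosses over at $n\sim g$ to $g\asinh^2\sqrt{n\rho/g}$, and at any fixed
$\rho$ half-wavelength spacing stops being optimal when $n/g$ is large. We also
prove an upper bound for the lattice wave equation with Cauchy disorder of fixed
strength in $d\ge2$ dimensions. Transmitters in a ball of radius $R$, with total
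power $P$ subexponential in $R$, send on average $O[R^{d-2}\ln^2(2+P)]$ nats to
receivers outside the ball of radius $2R$.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

The transport of wave energy through disordered media is governed by one
parameter, the dimensionless conductance $g$. It fixes the average transmission,
the strength of long-range correlations, and the onset of localization
\cite{rossum,beenakker}. The transport of \textit{information} has mostly been
described in other terms. One takes the Green matrix between $n$ transmitters and
$n$ receivers to be Gaussian and finds a capacity proportional to $n$
\cite{foschini}. Moustakas \textit{et al.}\ \cite{moustakas} derived the covariance
of this matrix from diffusion theory. They found a capacity proportional to $n$
for linear and planar arrays and, up to a logarithm, to $n^{2/3}$ for cubic ones.
Skipetrov \cite{skipetrov} asked for a systematic account of mesoscopic
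correlations and of the role of symmetries. He solved the Gaussian problem for
linear arrays in the limit $n\to\infty$ and showed that half-wavelength spacing is
optimal above a signal to noise ratio of about $3.35$. The large-$n$ formula
behind these results has since been proved \cite{hachem}.

A Gaussian Green matrix contains only the lowest-order correlation. It ignores
flux conservation, and $g$ enters it only through an overall scale. Products of
Gaussian matrices \cite{products} go further but omit backscattering, and counting
degrees of freedom \cite{franceschetti} gives a bound, proportional to an area,
that does not depend on the disorder. The higher correlations are included in the
theory of transmission eigenvalues: Dorokhov's distribution \cite{dorokhov},
Nazarov's circuit theory \cite{nazarov,argaman}, and their extensions to
incomplete control of the modes and to absorption \cite{goetschy,gaspard}. These
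theories rest on saddle-point or diagrammatic approximations and give no error
bounds. Rigorous work has treated the conductance of wires \cite{bachmann}, the
spreading of wave packets \cite{diffusion}, and determinants of a fixed polynomial
in random matrices whose size tends to infinity \cite{free}. A capacity theorem
for an extended medium requires more. The number of random elements must be
allowed to grow, and the estimate must be uniform in the power, because at high
power the capacity depends on very small transmission eigenvalues.

The purpose of this paper is to prove such a theorem and to find the range of
validity of the linear law. We represent the medium by a network of chaotic
cavities \cite{argaman}. A cavity may be thought of as a cell of the size of the
mean free path, or as a room in a building. All orders of multiple scattering
between the cavities are retained.

In Sec.~\ref{flowsec} we show that the information transferred through any such
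network is given by a concave maximum-flow problem, with a logarithmic error per
cavity and per link (Theorem~\ref{main}). This is our main result.
Section~\ref{condsec} treats lossless networks. There we recover the prediction of
circuit theory with an error bound (Theorem~\ref{lossless}) and, when $g$ is large
compared with that error, obtain the correction to the formula of
Refs.~\cite{moustakas,skipetrov} (Theorem~\ref{arrays}). In Sec.~\ref{boundsec} we
prove an upper bound with no error term for reciprocal media with random phases.
It applies to a lattice wave equation with Cauchy disorder
(Theorem~\ref{lattice}). We conclude in Sec.~\ref{concl}. The random-matrix
estimates are proved in Appendices~\ref{appA}--\ref{appC}.

\section{Information capacity of a network of chaotic cavities}
\label{flowsec}

\subsection{General definitions}

A cavity $x$ has $N_x\ge1$ ports, each carrying one incoming and one outgoing
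amplitude. The amplitudes are related by a unitary matrix $U_x$, and different
$U_x$ are independent. Each $U_x$ is either Haar distributed (circular unitary
ensemble, CUE) or of the form $VV^T$ with $V$ Haar distributed (circular
orthogonal ensemble, COE). The second case describes time-reversal symmetry. We
write $U=\bigoplus_xU_x$.

A \textit{link} $e$ is a fixed matrix of one of three kinds. An internal link is a
contraction from some outgoing amplitudes of one cavity to some incoming
amplitudes of one cavity. An input link maps emitted signals to incoming
amplitudes of one cavity. An output link maps outgoing amplitudes of one cavity to
receivers. Different links use different amplitudes, signals, and receivers.
Unused outgoing amplitudes are lost, and unused incoming ones vanish. A link of
rank $m_e$ has $m_e$ \textit{modes} $i$, whose \textit{gains} $\tau_i>0$ are its
nonzero squared singular values. Absorption is described by unused ports or by
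internal gains below one.

We collect the three kinds of links into matrices $\cR$, $T_{\rm in}$, and
$T_{\rm out}$. The signals and the noises at the receivers are independent
standard complex Gaussian variables. The power, the antenna responses, and the
correlations between signals in one link are included in $T_{\rm in}$ and
$T_{\rm out}$. The Green matrix and the mutual information, in nats, are
\cite{foschini}
\begin{equation}
G=T_{\rm out}U(1-\cR U)^{-1}T_{\rm in},\qquad C=\ln\det(1+G^\dagger G).
\end{equation}
We call $C$ the capacity at the given input covariance. Angular brackets denote
the disorder average, $\sigma_k$ is the $k$th elementary symmetric function of a
list or of the eigenvalues of a matrix, and $c$ denotes absolute constants. Errors
are measured by
\begin{equation}
\Delta=\sum_x\ln(N_x+1)+\sum_e\ln(m_e+1).
\end{equation}

\subsection{Maximum-flow principle}

A \textit{flow} assigns an occupation $p_i\in[0,1]$ to every mode in such a way
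that, at each cavity,
\begin{equation}
\sum_{i\text{ entering }x}p_i=\sum_{i\text{ leaving }x}p_i\equiv N_xp_x .
\end{equation}
With $\cH(p)=-p\ln p-(1-p)\ln(1-p)$, put
\begin{equation}
F(p)=\sum_i\left[\cH(p_i)+p_i\ln\tau_i\right]-\sum_xN_x\cH(p_x),
\qquad F_*=\max_{\text{flows}}F(p).
\label{F}
\end{equation}

\begin{theorem}
\label{main}
The function $F$ is concave on the set of flows, and for every network
\begin{equation}
\av{|C-F_*|}\le c\Delta .
\end{equation}
The constant does not depend on the graph, the gains, or the choice between CUE
and COE at each cavity.
\end{theorem}

If all modes and ports are replicated $m$ times, $F_*$ is multiplied by $m$, while
$\Delta$ grows only as $\ln m$. The theorem also shows that breaking time-reversal
symmetry, in any set of cavities, changes $\av{C}$ by $O(\Delta)$ at most.

The proof rests on the following estimate, established in
Appendices~\ref{appA}--\ref{appC}. An overbar denotes the average with all $U_x$
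drawn from the CUE.

\begin{proposition}
\label{quench}
Let $\cY=\sum_l|\det(X_l+X_l'UX_l'')|^2$ be a finite sum with arbitrary fixed
matrices $X_l$, $X_l'$, $X_l''$. If $\overline{\cY}>0$, then
$\av{|\ln\cY-\ln\overline{\cY}|}\le c\sum_x\ln(N_x+1)$.
\end{proposition}

No bound on a smallest singular value is assumed. This is why the error in
Theorem~\ref{main} is uniform in the power.

\subsection{Proof of Theorem~\ref{main}}

\subsubsection{Removal of the denominator}

Put
\begin{equation}
D_0=|\det(1-\cR U)|^2,\qquad D_k=D_0\,\sigma_k(G^\dagger G),\qquad
D=\sum_{k\ge0}D_k=D_0\ee^{C}.
\end{equation}
For sets $I$ of signals and $J$ of receivers with $|I|=|J|=k$, the Schur formula
gives
\begin{equation}
\det(1-\cR U)\det G[J,I]=
\det\begin{pmatrix}1-\cR U&-T_{\rm in}[\,\cdot\,,I]\\
T_{\rm out}[J,\,\cdot\,]U&0\end{pmatrix},
\label{border}
\end{equation}
where square brackets select rows and columns. The squared moduli of these
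determinants sum to $D_k$. Proposition~\ref{quench} therefore applies to $D$ and
to each $D_k$ that does not vanish identically.

Since $\|\cR\|\le1$, the polynomial $\det(1-z\cR U)$ has no zeros for $|z|<1$. The
law of $U$ is invariant under multiplication by a phase, so Jensen's formula gives
$\av{\ln D_0}=0$. In particular, $G$ exists almost surely.
Proposition~\ref{quench} now yields $|\ln\overline{D_0}|\le c\Delta$, then
$\av{|\ln D_0|}\le c\Delta$, and finally
\begin{equation}
\av{|C-\ln\overline D|}\le c\Delta,\qquad
\av{\ln\sigma_k(G^\dagger G)}=\ln\overline{D_k}+O(\Delta).
\label{annealed}
\end{equation}
Both sides of the second relation are $-\infty$ if $\overline{D_k}=0$.

\subsubsection{Sum over integer flows}

Let $\Sigma=\left(\begin{smallmatrix}\cR&T_{\rm in}\\T_{\rm out}&0
\end{smallmatrix}\right)$. By expansion in principal minors and the Cauchy--Binet
formula, Eq.~(\ref{border}) equals
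\[
\sum_{\mathcal I,\mathcal O}\pm\det\Sigma[\mathcal I\cup J,\mathcal O\cup I]
\prod_x\det U_x[\mathcal O_x,\mathcal I_x].
\]
Here $\mathcal I_x$ and $\mathcal O_x$ are sets of incoming and outgoing
amplitudes at $x$, of a common size $k_x$. By Schur orthogonality, distinct minors
of an $N\times N$ CUE matrix are orthogonal, and a minor of size $k$ has mean
square $1/\binom Nk$ (compare Ref.~\cite{fyodorov}). Apart from zero rows and
columns, $\Sigma$ is the direct sum of the links. A nonzero minor of $\Sigma$
takes equally many rows and columns, say $f_e$, from each link. The squared minors
of size $f$ of link $e$ sum to $\sigma_f(\tau_e)$, where $\tau_e$ is the list of
its gains. Hence
\begin{equation}
\overline D=\sum_f\ \prod_e\sigma_{f_e}(\tau_e)\prod_x\binom{N_x}{k_x}^{-1}.
\label{Z}
\end{equation}
The sum runs over integers $0\le f_e\le m_e$ whose incoming and outgoing totals at
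each cavity have a common value $k_x$. The terms with total input $k$ sum to
$\overline{D_k}$.

\subsubsection{Passage to real flows}

Given $f$ in Eq.~(\ref{Z}), choose $f_e$ modes of link $e$ with probability
proportional to the product of their gains. The inclusion probabilities $p_i$ form
a flow. By subadditivity of the entropy,
$\ln\sigma_{f_e}(\tau_e)\le\sum_{i\in e}[\cH(p_i)+p_i\ln\tau_i]$. We also have
\begin{equation}
\frac{\ee^{N\cH(k/N)}}{N+1}\le\binom Nk\le\ee^{N\cH(k/N)}.
\label{binom}
\end{equation}
Equation~(\ref{Z}) has at most $\prod_e(m_e+1)$ terms, so
$\ln\overline D\le F_*+\Delta$.

Conversely, let $p$ be a flow and $f_e=\sum_{i\in e}p_i$. Let $\ell_e$ be the
piecewise linear interpolation of $k\mapsto\ln\sigma_k(\tau_e)$. It is concave by
Newton's inequalities. Select the modes of $e$ independently with probabilities
$p_i$, and let $\hat k$ be the number selected. The entropy of $\hat k$ is at most
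$\ln(m_e+1)$. Conditioning on $\hat k$ and applying the Gibbs and Jensen
inequalities, we obtain
\begin{equation}
\sum_{i\in e}[\cH(p_i)+p_i\ln\tau_i]\le\ln(m_e+1)+\mathbb E\,\ell_e(\hat k)
\le\ln(m_e+1)+\ell_e(f_e).
\end{equation}
The real vectors $f'$ that are conserved at every cavity and obey
$\lfloor f_e\rfloor\le f_e'\le\lceil f_e\rceil$ form a polytope with integer
vertices, because the incidence matrix of a directed graph is totally unimodular
\cite{schrijver}. Thus $f$ is the mean of a random integer vector $f'$ in this
polytope. For this vector $\mathbb E\ln\sigma_{f_e'}(\tau_e)=\ell_e(f_e)$. By
Eq.~(\ref{binom}) and the concavity of $\cH$, also
$\mathbb E\ln\binom{N_x}{k_x'}\le N_x\cH(p_x)$. Some term of Eq.~(\ref{Z}) is
therefore at least $\ee^{F(p)-\Delta}$. We conclude that
$|\ln\overline D-F_*|\le\Delta$, and Eq.~(\ref{annealed}) gives the error bound.

It remains to prove concavity, which parallels that of the Bethe entropy for
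permanents \cite{vontobel}. Assign half of each $\cH(p_i)$ to each end of mode
$i$. Pad the list of occupations entering $x$ with zeros to length $N_x$. Then
$\sum_i\cH(p_i)-N_x\cH(p_x)$ is minus the sum of the binary relative entropies of
$p_i$ with respect to $p_x$. It is concave because relative entropy is jointly
convex. The same holds for the occupations leaving $x$. The other terms of $F$ are
linear or positive multiples of entropies. This completes the proof.

\subsection{Capacity of an absorbing waveguide}

As an example, take a chain of $L\ge2$ cavities with $2m$ ports each. Neighbors
are joined by $m$ modes of gain $\tau$ in each direction. The first cavity has $m$
inputs of gain $s$, and the last has $m$ outputs of gain one. By concavity, the
occupations may be taken constant on each link. They equal $q_x\pm j/2$ to the
right of cavity $x$, with $q_0=q_L=j/2$ and $p_x=(q_{x-1}+q_x)/2$. Using
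$2\cH(p_x)\ge\cH(q_{x-1})+\cH(q_x)$ for an upper bound and $q_1=\dots=q_{L-1}$ for
a lower bound, we find
\begin{gather}
\Bigl|F_*/m-\max_{0\le j\le1}[\,j\ln s-(L-1)W(j)]\Bigr|\le4\ln2,\\
W(j)=\min_{j/2\le q\le1-j/2}
\left[2\cH(q)-\cH(q+j/2)-\cH(q-j/2)-2q\ln\tau\right].\nonumber
\end{gather}
Without absorption $W(j)=j^2+O(j^4)$, which resembles Joule heating and gives a
capacity quadratic in $\ln s$ for $1\ll\ln s\ll L$. With absorption
$W(j)\ge j\ln(1/\tau)$, so even a weak flow has a linear cost.

\section{Capacity and conductance of a lossless medium}
\label{condsec}

\subsection{Capacity with all modes controlled}

A \textit{lossless network} is a connected graph whose vertices are the cavities
and two terminals $A$ and $B$, with no edge between $A$ and $B$. Each edge $e$ is
an aperture, that is, a pair of opposite links $V_e$ and $V_e^T$ with $V_e$ an
$m_e\times m_e$ unitary matrix. Every port belongs to one aperture. The terminals
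carry $M_A$ and $M_B$ modes, and $t$ is the transmission matrix from $A$ to $B$.
For power $s$ per mode we write
\begin{equation}
C(s)=\ln\det(1+s\,t^\dagger t),\qquad s=\sinh^2(\theta/2),\quad\theta>0 .
\end{equation}
Let $\nabla_e$ denote the difference across an edge, and define
\begin{equation}
C_*(s)=\min_{\phi_A=\theta,\ \phi_B=0}\ \sum_e2m_e\ln\cosh(\nabla_e\phi/2),
\qquad
g=\min_{w_A=1,\ w_B=0}\ \sum_em_e(\nabla_ew)^2 .
\end{equation}
Thus $g$ is the conductance given by Kirchhoff's laws. For the minimizing $w$ we
put $\delta=\max_e|\nabla_ew|$. We call the network diffusive when $\delta\ll1$.

\begin{theorem}
\label{lossless}
For every lossless network and every $s>0$, $\av{|C(s)-C_*(s)|}\le c\Delta$. If
$\theta\delta\le2$, then
\begin{equation}
\left(1-\theta^2\delta^2/8\right)g\asinh^2\!\sqrt s\ \le\ C_*(s)\ \le\
g\asinh^2\!\sqrt s .
\label{ohm}
\end{equation}
\end{theorem}

\textit{Proof.} Let $S$ be the unitary scattering matrix on the $M=M_A+M_B$
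terminal modes, and let $\phi$ equal $\theta$ on $A$ and $0$ on $B$. We claim that
\begin{equation}
\ln\det\left[(1+XX^\dagger)/2\right]=C(s),\qquad X=\ee^{-\phi/2}S\ee^{\phi/2}.
\label{sym}
\end{equation}
Indeed, let $\Pi$ be the inclusion of the modes of $A$, let $E=(\Pi,S\Pi)$, and
let $b=(\ee^\theta-1)/2$. The determinant is
$\ee^{-\theta M_A}\det(1+bE^\dagger E)$. The reflection matrix
$r=\Pi^\dagger S\Pi$ obeys $r^\dagger r=1-t^\dagger t$, so
$\det(1+bE^\dagger E)=\det[(1+b)^2-b^2r^\dagger r]=\det(\ee^\theta+b^2t^\dagger t)$.
Since $b^2\ee^{-\theta}=s$, Eq.~(\ref{sym}) follows.

The matrix $X$ is the Green matrix when every terminal mode is fed with gain
$\ee^{\phi}$ and detected with gain $\ee^{-\phi}$. We apply Theorem~\ref{main} to
this network. Extend $\phi$ to the cavities arbitrarily, and let $\nabla_i\phi$ be
its drop along mode $i$. Conservation of the flow gives
$\sum_ip_i\ln\tau_i=\sum_ip_i\nabla_i\phi$. Pair each mode $i$ with an opposite
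mode $\bar\imath$. The map $p_i\mapsto1-p_{\bar\imath}$ preserves flows and leaves
$F$ unchanged. By concavity, there is a maximizer with all $p_x=1/2$. Since
$\cH(p)+pz\le\ln(1+\ee^z)$,
\[
F_*\le\sum_i\ln(1+\ee^{\nabla_i\phi})-\sum_xN_x\ln2
=M\ln2+\sum_e2m_e\ln\cosh(\nabla_e\phi/2).
\]
For the minimizing $\phi$, the stationarity conditions say that
$p_i=[1+\tanh(\nabla_i\phi/2)]/2$ is a flow. It has $p_x=1/2$ and gives equality.
Hence $F_*=M\ln2+C_*(s)$, which proves the first assertion.

The upper bound in Eq.~(\ref{ohm}) follows from $2\ln\cosh(z/2)\le z^2/4$. For
$|j|\le1$, Legendre duality gives
\[
jz-2\ln\cosh(z/2)\le(1+j)\ln(1+j)+(1-j)\ln(1-j)\le j^2+j^4/2 .
\]
Take $j_e=\theta\nabla_ew/2$. As $w$ is harmonic,
$\sum_em_ej_e\nabla_e\phi=g\theta^2/2$ for every admissible $\phi$. Summation over
$e$ gives the lower bound. \hfill$\square$

The stationarity conditions for $\phi$ are the equations of circuit theory
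\cite{nazarov} at an imaginary angle, and $g\asinh^2\sqrt s$ is the value
predicted by Dorokhov's distribution \cite{dorokhov}. What Theorem~\ref{lossless}
adds is a proof with a uniform error. Consider a cube of $L^d$ cavities with
apertures of $m\ge2$ modes and terminals on two opposite faces. Then
$g=mL^{d-1}/(L+1)$ and $\delta=1/(L+1)$. For fixed $d$ and $\theta\le L$, the
relative error of $g\asinh^2\sqrt s$ is
\begin{equation}
O\left(\frac{\theta^2}{L^2}+\frac{L^2\ln m}{m\,\theta^2}\right).
\end{equation}
At fixed power this is small for $1\ll L^2\ll m/\ln m$. It is also small for
\textit{every} $L$ if $\sqrt{\ln m/m}\ll\theta/L\ll1$. The second range includes
wires with $g\ll1$, the regime of Anderson localization, at the price of a power
exponential in $L$.

\subsection{Average capacity for arrays of $n$ antennas}

We now turn to the problem of Ref.~\cite{skipetrov}. Let $A$ and $B$ be attached
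to two different cavities, each by a single aperture. Let $K$ be a real
$n\times n$ correlation matrix with unit diagonal. The antennas couple to the
terminal modes through matrices $\mathcal A$ and $\mathcal B$ with
$\mathcal A^\dagger\mathcal A=\mathcal B^\dagger\mathcal B=K$, so that
$G=\mathcal B^\dagger t\mathcal A$. In both ensembles the law of $t$ is invariant
under unitary rotations on either side. Therefore
\begin{equation}
\av{G_{\alpha i}G_{\beta j}^*}=\av{I}K_{\alpha\beta}K_{ij},\qquad
\av{I}=\av{\Tr t^\dagger t}/(M_AM_B).
\end{equation}
This is exactly the covariance used in Ref.~\cite{skipetrov}, but $G$ is no longer
Gaussian. For input covariance $Q$ with $\Tr Q\le n$ and signal to noise ratio
$\rho$ (called $S/N$ there), the capacity is
\begin{equation}
C_Q=\ln\det\left[1+\frac{\rho}{n\av{I}}GQG^\dagger\right].
\end{equation}
Define a function $\psi$ on $[0,\infty)$ parametrically by
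\begin{equation}
\kappa=\frac\theta2\tanh\frac\theta2,\qquad
\psi(\kappa)=\kappa\left(1+\ln\frac{\sinh\theta}{\theta}\right)-\frac{\theta^2}4 .
\label{psi}
\end{equation}
It satisfies $\psi'(\kappa)=\ln(\sinh\theta/\theta)>0$ for $\kappa>0$. It behaves
as $\kappa^2/3$ at small $\kappa$ and as $\kappa^2$ at large $\kappa$.

\begin{theorem}
\label{arrays}
Consider a sequence of such networks with $\delta\to0$, $\Delta/g\to0$, and
$n\le\nu g$ for a fixed $\nu$. Uniformly in $K$, $Q$, and $\rho$,
\begin{equation}
\av{C_Q}=\max_{0\le k\le n}\left\{\ln\left[k!\,(\rho/n)^k\sigma_k(KQ)\sigma_k(K)
\right]-g\,\psi(k/g)\right\}+o(g).
\label{master}
\end{equation}
\end{theorem}

The hypotheses hold, for example, for a chain with $1\ll L^2\ll m/\ln m$. By
uniformity, both sides may be maximized over $Q$.

\textit{Proof.} Let $Z_k$ be $\overline{D_k}$ for the Green matrix $t$. Attaching
the arrays changes only the input and output factors in Eq.~(\ref{Z}). By
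Eq.~(\ref{annealed}),
\begin{equation}
\av{C_Q}=\ln\sum_{k=0}^n\left(\frac{\rho}{n\av{I}}\right)^k
\frac{\sigma_k(KQ)\sigma_k(K)}{\binom{M_A}k\binom{M_B}k}\,Z_k+O(\Delta).
\label{Zarr}
\end{equation}

We first find $Z_k$. The sequence $h_k=\av{\ln\sigma_k(t^\dagger t)}$ is concave
by Newton's inequalities, and $h_k=\ln Z_k+O(\Delta)$. The function
$\Gamma(y)=g^{-1}\max_k(h_k+ky)$ is convex and nonnegative. By
Eq.~(\ref{annealed}) it equals $\av{C(\ee^y)}/g+O(\Delta/g)$. By
Theorem~\ref{lossless} it converges pointwise, and hence locally uniformly, to
$\Gamma_\infty(y)=\asinh^2\ee^{y/2}$. Concavity of $h_k$ gives
$h_k/g=\inf_y[\Gamma(y)-\kappa y]$ with $\kappa=k/g$. Now $\Gamma_\infty\to0$ as
$y\to-\infty$, and $\Gamma_\infty'\to\infty$ as $y\to\infty$. For
$0\le\kappa\le\nu$ the infimum can therefore be restricted to a fixed bounded
interval, with an arbitrarily small error. Thus, uniformly in $k\le\nu g$,
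\begin{equation}
g^{-1}\ln Z_k=\inf_y[\Gamma_\infty(y)-\kappa y]+o(1)
=\kappa\ln(\ee/\kappa)-\psi(\kappa)+o(1).
\label{legendre}
\end{equation}
The last step uses the minimizer $\ee^y=\sinh^2(\theta/2)$, with $\theta$ as in
Eq.~(\ref{psi}).

Next, $\|t\|\le1$ implies $\ln(1+s)\Tr t^\dagger t\le C(s)\le s\Tr t^\dagger t$.
Theorem~\ref{lossless}, followed by $s\to0$, gives $\av{\Tr t^\dagger t}/g\to1$.
The whole current $g$ crosses each terminal aperture, so $g/M_A\le\delta$ and
$g/M_B\le\delta$. For $k\le\nu g$ it follows that
$\ln\binom{M_A}k=k\ln M_A-\ln k!+o(g)$, and likewise for $M_B$. We insert these
estimates and Stirling's formula into Eq.~(\ref{Zarr}). Replacing the sum by its
largest term costs at most $\ln(n+1)=o(g)$ and gives Eq.~(\ref{master}).
\hfill$\square$

The first term in Eq.~(\ref{master}) is the Gaussian result in another form. If
$\psi$ is dropped, the $\sigma_k$ are written as Legendre transforms, and $k$ is
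treated as continuous, it becomes the stationary value over $u$ and $v$ of
\[
\ln\det(1+\sqrt\rho\,uKQ)+\ln\det(1+\sqrt\rho\,vK)-nuv,
\]
which is the replica formula of Ref.~\cite{skipetrov}. To leading order, all
higher correlations thus enter through one term, the cost $g\psi(k/g)$ of sending
$k$ parallel streams through the medium. This cost depends on the shape of the
medium only through $g$.

\subsection{Breakdown of the linear law and optimal spacing}

For a linear array of spacing $a$, in the limit of a long mean free path,
$K_{\alpha\beta}=\sin[\pi r(\alpha-\beta)]/[\pi r(\alpha-\beta)]$ with
$r=2a/\lambda$, where $\lambda$ is the wavelength \cite{skipetrov}. At
$a=\lambda/2$ we have $K=1$. Then $Q=1$ is optimal, by concavity in $Q$ and
unitary invariance. If $n/g\to\nu>0$, Theorem~\ref{arrays} gives
\begin{equation}
\frac{\av{C}}g\to\chi(\nu,\rho)=\max_{0\le\kappa\le\nu}
\left[2\nu\cH(\kappa/\nu)+\kappa\ln\frac{\rho\kappa}{\ee\nu}-\psi(\kappa)\right].
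\end{equation}
The capacity per antenna $\chi/\nu$ is below its Gaussian value for every $\nu>0$.
The difference is at most $\psi(\nu)/\nu$, which vanishes as $\nu\to0$.

To treat large $\nu$, use
$0\le\kappa\ln(\ee\nu/\kappa)-\nu\cH(\kappa/\nu)\le\kappa^2/\nu$ and invert the
Legendre transform in Eq.~(\ref{legendre}). With $\alpha=\asinh\sqrt{\nu\rho}$
this yields
\begin{equation}
(1-2/\nu)\,\alpha^2\le\chi(\nu,\rho)\le\alpha^2 .
\label{sat}
\end{equation}
The upper bound always holds. The lower bound holds for $\alpha\le\nu$ and comes
from $\kappa=\alpha\tanh\alpha$. Linear growth therefore ends at $n\sim g$. For
large $n/g$ the capacity is about $(g/4)\ln^2(4n\rho/g)$, although the signal to
noise ratio at each receiver is held fixed.

Now fix $r<1$. By Szeg\H{o}'s theorem, a fraction $r$ of the eigenvalues of $K$
tends to $1/r$ \cite{skipetrov}. Spreading the power evenly over the corresponding
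eigenvectors in Eq.~(\ref{master}) gives
$\liminf\max_Q\av{C_Q}/g\ge\chi(r\nu,\rho/r^2)$. This replaces $\nu\rho$ by
$\nu\rho/r$ in $\alpha$. By Eq.~(\ref{sat}), it exceeds $\chi(\nu,\rho)$ for all
large $\nu$. Hence, at \textit{every} fixed $\rho$, half-wavelength spacing is
beaten by a smaller one once $n/g$ is large enough. The threshold $3.35$ of
Ref.~\cite{skipetrov} belongs to the regime $n\ll g$.

\section{Upper bound on the capacity at fixed disorder}
\label{boundsec}

The error $\Delta$ grows with the volume of the medium. We now show that, with
time-reversal symmetry, an upper bound holds with no such error.

\subsection{Reciprocal media with random phases}

\begin{proposition}
\label{ceiling}
Let $\cS$ be a symmetric unitary matrix whose ports consist of $A$, $B$, and any
number of further ports. Close each further port by reflecting its outgoing
amplitude back with an independent uniform phase. Let $t$ be the resulting
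transmission matrix from $A$ to $B$. Let $\phi$ be any real function on the ports
that equals $\theta$ on $A$ and $0$ on $B$, and put
$X=\ee^{-\phi/2}\cS\ee^{\phi/2}$. Then
\begin{equation}
\av{C(s)}\le\Phi(\cS)\equiv\ln\det\frac{1+XX^\dagger}2
\le\frac18\left\|X-(X^\dagger)^{-1}\right\|_{\rm HS}^2 ,
\end{equation}
where ${\rm HS}$ denotes the Hilbert--Schmidt norm.
\end{proposition}

Leaving a port open at a potential $\phi$ is analogous to attaching a voltage
probe \cite{buttiker}.

\textit{Proof.} Closing one port leaves a symmetric unitary matrix. When all
further ports are closed, $\Phi=C(s)$ by Eq.~(\ref{sym}). It suffices to show that
closing one port, labeled $1$, does not increase $\Phi$ on average.

Complementary minors of a unitary matrix have equal moduli. Together with
$\cS=\cS^T$, this gives $|\det X[I,J]|=|\det X[J^c,I^c]|$. This correspondence
exchanges the minors that avoid both row $1$ and column $1$ with those that
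contain both. In the notation of Lemma~\ref{port} (Appendix~\ref{appB}), it shows
that $\mu_{12}=1$. Hence
\[
2A_0\Lambda=2A_0(1+\sqrt{\mu_1\mu_2})\le A_0(2+\mu_1+\mu_2)=\det(1+XX^\dagger).
\]
Closing the port replaces $X$ by the matrix $Y_z$ of that lemma. Since
$|X_{11}|\le1$, we have $\av{\ln|1-X_{11}z|}=0$. The average of
$\ln\det(1+Y_zY_z^\dagger)$ is therefore $\ln(A_0\Lambda)$, which proves the first
inequality.

If $\ee^{\lambda_j}$ are the singular values of $X$, then $\sum_j\lambda_j=0$.
Thus $\Phi=\sum_j\ln\cosh\lambda_j\le\frac12\sum_j\sinh^2\lambda_j$, which is the
second inequality. \hfill$\square$

A COE matrix has the law of $V\,{\rm diag}(z_j)V^T$ with independent uniform
phases $z_j$. In a lossless network, condition on the matrices $V$ and take $\phi$
constant on each cavity. The singular values of $X$ are then
$\ee^{\pm\nabla_e\phi/2}$, each $m_e$ times. Consequently, \textit{every lossless
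network of COE cavities obeys $\av{C(s)}\le C_*(s)\le g\asinh^2\sqrt s$.} The
symmetry is needed for the first inequality. For one CUE cavity with
$M_A=M_B=1$, the transmission $|t|^2$ is uniform on $[0,1]$, and
$\av{C(s)}-C_*(s)\to2\ln2-1>0$ as $s\to\infty$.

\subsection{Scalar waves on a lattice}

Let $\Omega\subset\mathbb Z^d$ be finite, with disjoint subsets $A$ and $B$. Let
$H_0$ be a real symmetric matrix on $\Omega$ with unit entries between nearest
neighbors and an arbitrary diagonal, which includes the frequency. We allow
arbitrary additional real symmetric entries between sites of $B$. The wave
operator $H$ is obtained by adding independent Cauchy variables of half-width
$\gamma\in(0,1]$ to the diagonal, as in Lloyd's model \cite{lloyd}. The antennas
are the columns of real matrices $W_A$ and $W_B$ supported on $A$ and $B$. Their
number and coupling strengths are arbitrary, and
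\begin{equation}
t=-2iW_B^T\left(H+iW_AW_A^T+iW_BW_B^T\right)^{-1}W_A .
\label{tlat}
\end{equation}
An open outer boundary can be included in $B$, with the escaping waves counted as
received. For total power $P$, the capacity when $t$ is known at both ends is
$C_P=\max_{\Tr Q\le P}\ln\det(1+tQt^\dagger)$.

\begin{theorem}
\label{lattice}
Let $w:\Omega\to\mathbb R$ equal $1$ on $A$ and $0$ on $B$. If
$s=\sinh^2(\theta/2)$ and $\theta|\nabla w|\le\gamma/(3d)$ on all nearest-neighbor
bonds, then
\begin{equation}
\av{C_P}\le\frac{17\,\theta^2}{\gamma^2}\sum_{\rm bonds}(\nabla w)^2+\frac Ps .
\end{equation}
\end{theorem}

\textit{Proof.} The function $\ln\det(1+tQt^\dagger)$ is concave in $Q$. Its
gradient at $Q=s$ is $t^\dagger(1+stt^\dagger)^{-1}t$, which lies between $0$ and
$1/s$. Hence $C_P\le C(s)+P/s$.

Attach an extra port to every site by setting $\cW=(W_A,W_B,\sqrt\gamma\,1)$ and
$\cS=1-2i\cW^T(H_0+i\cW\cW^T)^{-1}\cW$. This matrix is symmetric and unitary.
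Closing the port at a site with the phase $z=\ee^{i\vartheta}$ replaces the term
$i\gamma$ at that site by $i\gamma(1+z)/(1-z)=-\gamma\cot(\vartheta/2)$. This is a
Cauchy variable, so closing all extra ports produces Eq.~(\ref{tlat}).

Take $\phi=\theta w$, and give each extra port the value at its site. Then
$\ee^{\phi/2}\cW=\cW\ee^{\phi/2}$. Write
$\ee^{\pm\phi/2}H_0\ee^{\mp\phi/2}=H_1\pm H_2$, with $H_1$ symmetric and $H_2$
antisymmetric. The entries of $H_2$ are $\sinh(\nabla\phi/2)$ on the bonds. Our
hypothesis gives $\|H_2\|\le\gamma/2$ and
$\|H_2\|_{\rm HS}^2\le0.51\sum(\nabla\phi)^2$. With
$G_\pm=(H_1\pm H_2+i\cW\cW^T)^{-1}$, the resolvent identity yields
\[
(X^\dagger)^{-1}-X=4i\,\cW^TG_+H_2G_-\cW .
\]
Since $\cW\cW^T\ge\gamma$, the imaginary part of $G_-^{-1}$ is at least
$\cW\cW^T/2$. For $u=G_-\cW v$ this gives $\|\cW^Tu\|^2/2\le\|\cW^Tu\|\,\|v\|$, so
$\sqrt\gamma\,\|u\|\le\|\cW^Tu\|\le2\|v\|$. Thus $G_-\cW$ and its transpose
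$\cW^TG_+$ have norms at most $2/\sqrt\gamma$. Proposition~\ref{ceiling} now gives
$\av{C(s)}\le32\gamma^{-2}\|H_2\|_{\rm HS}^2$, which proves the theorem.
\hfill$\square$

The Shannon capacity is thus bounded by the energy functional that defines the
\textit{electrostatic} capacitance. Let $d\ge2$, let $A$ lie in $|x|\le R$, and
let $B$ lie in $|x|\ge2R$. Take $w$ linear in $|x|$ between the two spheres, and
$s=1+P$. We obtain
\begin{equation}
\av{C_P}\le c_d\,\gamma^{-2}R^{d-2}\ln^2(2+P)
\qquad\text{if}\quad\ln(6+4P)\le\gamma R/(3d),
\label{ball}
\end{equation}
where $c_d$ depends only on $d$. This is one power of $R$ below the area, even if
the receivers surround the transmitters. In $d=3$, at fixed spacing and with $P$
polynomial in $n$, Eq.~(\ref{ball}) gives $O(n^{1/2}\ln^2n)$ for square arrays and
$O(n^{1/3}\ln^2n)$ for cubic arrays.

Linear arrays in $d=3$ are the marginal case. Let $A$ be a segment of length $R$,
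with $B$ at distance at least $R$ from it. Let $w$ decrease from $1$ to $0$
linearly in the logarithm of the distance $\varrho$ to the segment, for
$\sqrt R\le\varrho\le R$. Then $|\nabla w|\le c/(\varrho\ln R)$ and
$\sum(\nabla w)^2\le cR/\ln R$. If $P\le R(\ln R)^q$ for a fixed $q\ge0$, the
choice $s=(\ln R)^{q+1}$ gives, at fixed $\gamma$,
\begin{equation}
\av{C_P}=O\left[R\,(\ln\ln R)^2/\ln R\right]=o(R).
\end{equation}
These bounds refer to a given emitted power. Within the stated ranges of power,
they show that the growth laws of Refs.~\cite{moustakas,skipetrov} do not extend
to arbitrarily large arrays in this medium.

\section{Conclusion}
\label{concl}

The information transferred through a network of chaotic cavities is given by the
maximum-flow problem (\ref{F}), for any geometry, absorption, and power, up to a
logarithmic error per cavity and per link. In a lossless diffusive network with
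$g\gg\Delta$, higher-order mesoscopic correlations subtract the universal cost
$g\psi(k/g)$ from the Gaussian formula. The capacity is then linear in the number
of antennas only up to $n\sim g$, and it grows as a squared logarithm beyond.

The two-sided results concern the network model, and at fixed power they require
$m/\ln m\gg L^2$. For the lattice wave equation we have proved only an upper
bound, and only for Cauchy disorder. A matching lower bound at fixed weak disorder
in three dimensions is not established here.

\appendix

\section{Average logarithm in the unitary ensemble}
\label{appA}

We reveal the random matrix one column at a time, as in Barvinok's analysis of
determinant estimators \cite{barvinok}. The point of the next lemma is that a
well-chosen column costs $O(1/N)$ rather than $O(1)$.

\begin{lemma}
\label{cue}
Let $f$ be any linear combination of minors, of any sizes, of an $N\times N$ CUE
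matrix. Then $\av{\ln|f|^2}\ge\ln\av{|f|^2}-23\sum_{j=1}^N1/j$.
\end{lemma}

\textit{Proof.} Write $f=\sum_J(a_J,U_J)$, where $U_J$ is the exterior product of
the columns in $J$ and $a_J\in\wedge^{|J|}\mathbb C^N$. Normalize so that
$\av{|f|^2}=\sum_J\|a_J\|^2/\binom N{|J|}=1$. Condition on column $j$ being equal
to $v$. The other columns form a Haar-distributed basis of $v^\perp$, and $f$ is a
linear combination of the minors of a CUE matrix of size $N-1$. Let $\iota_v$ be
the adjoint of exterior multiplication by $v$. The projection of $a_J$ on the
exterior algebra of $v^\perp$ is $\iota_v(v\wedge a_J)$. The conditional mean of
$|f|^2$ is therefore
\[
E(v)=\sum_{J\not\ni j}
\frac{\|\iota_v(v\wedge a_J)\pm\iota_va_{J\cup j}\|^2}{\binom{N-1}{|J|}}
=q(v)+2\,{\rm Re}\,l(v).
\]
Here $l$ is a complex linear form, built from the products
$(a_{J\cup j},v\wedge a_J)$, and $q$ is the nonnegative Hermitian form
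\[
q(v)=\sum_{J\not\ni j}
\frac{\|v\wedge a_J\|^2+\|\iota_va_{J\cup j}\|^2}{\binom{N-1}{|J|}}
\le\sum_{J\not\ni j}\frac{\|a_J\|^2+\|a_{J\cup j}\|^2}{\binom{N-1}{|J|}} .
\]
We have $\binom{N-1}k=\frac{N-k}N\binom Nk$ and
$\binom{N-1}{k-1}=\frac kN\binom Nk$. The average of the right-hand side over $j$
is thus at most $2$. Choose $j$ for which it is at most $2$. The eigenvalues of
$q$ then lie in $[0,2]$, and their mean is $\av{q}=\av{E}=1$. By induction, it
suffices to prove $\av{\ln E}\ge-23/N$.

Since $E(\ee^{i\vartheta}v)\ge0$ for all $\vartheta$, we have $\eta=2|l|/q\le1$.
Hence $|l|\le1$ on the unit sphere, and $\av{|l|^2}\le1/N$. Averaging over
$\vartheta$ gives
\[
\av{\ln E}=\av{\ln q}+\av{\ln\frac{1+\sqrt{1-\eta^2}}2}\ge\av{\ln q}-\av{\eta^2}.
\]
The variance of $q$ is $(N^{-1}\Tr q^2-1)/(N+1)\le1/N$. By Chebyshev's inequality,
$\av{\eta^2}\le16\av{|l|^2}+{\rm Prob}(q<1/2)\le20/N$.

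For $N=1$ we have $q=1$. For $N\ge2$ let $m=\lfloor N/2\rfloor$. The eigenvalues
of $q$ are majorized by the list with $m$ entries equal to $N/m$ and the rest
zero. As $\av{\ln q}$ is a concave symmetric function of the eigenvalues,
\[
\av{\ln q}\ge\ln\frac Nm+\av{\ln\sum_{i=1}^m|v_i|^2}
=\ln\frac Nm-\sum_{i=m}^{N-1}\frac1i\ge-\frac1m\ge-\frac3N .
\]
This proves the lemma. \hfill$\square$

\section{Closing one port}
\label{appB}

For a square matrix
$X=\left(\begin{smallmatrix}r&\xi^\dagger\\ \zeta&Y\end{smallmatrix}\right)$ with
scalar corner $r$, define
\begin{gather*}
A_0=\det(1+YY^\dagger),\qquad \mu_1=\xi^\dagger(1+Y^\dagger Y)^{-1}\xi,\qquad
\mu_2=\zeta^\dagger(1+YY^\dagger)^{-1}\zeta,\\
b=r-\xi^\dagger Y^\dagger(1+YY^\dagger)^{-1}\zeta,\qquad
\mu_{12}=\mu_1\mu_2+|b|^2,\qquad Y_z=Y+\frac{z}{1-rz}\,\zeta\xi^\dagger .
\end{gather*}

\begin{lemma}
\label{port}
The squared moduli of the minors of $X$ that contain neither row $1$ nor column
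$1$, only row $1$, only column $1$, or both, sum to $A_0$, $A_0\mu_1$, $A_0\mu_2$,
and $A_0\mu_{12}$, respectively. For a uniform phase $z$,
\begin{equation}
\av{\ln\left[|1-rz|^2\det(1+Y_zY_z^\dagger)\right]}=\ln(A_0\Lambda),
\end{equation}
where $\Lambda$ is the larger eigenvalue of
$\left(\begin{smallmatrix}1&\sqrt{\mu_1\mu_2}\\
\sqrt{\mu_1\mu_2}&\mu_{12}\end{smallmatrix}\right)$.
\end{lemma}

\textit{Proof.} The matrix
$\mathcal M(Y)=\left(\begin{smallmatrix}1&Y\\-Y^\dagger&1\end{smallmatrix}\right)$
has determinant $\det(1+YY^\dagger)$, which is the sum of the squared moduli of
all minors of $Y$. Its inverse is
\begin{equation}
\mathcal M(Y)^{-1}=\begin{pmatrix}(1+YY^\dagger)^{-1}&-Y(1+Y^\dagger Y)^{-1}\\
Y^\dagger(1+YY^\dagger)^{-1}&(1+Y^\dagger Y)^{-1}\end{pmatrix}.
\label{Minv}
\end{equation}
Multiply row $1$ of $X$ by $\sqrt v$ and column $1$ by $\sqrt u$. The Schur
complement of $\mathcal M(Y)$ in the resulting $\mathcal M(X)$ is
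\begin{equation}
\begin{pmatrix}1+v\mu_1&\sqrt{uv}\,b\\-\sqrt{uv}\,b^*&1+u\mu_2\end{pmatrix}.
\label{schur}
\end{equation}
Its determinant is $1+v\mu_1+u\mu_2+uv\mu_{12}$, which proves the first assertion.

The matrix $\mathcal M(Y_z)$ is a rank-two perturbation of $\mathcal M(Y)$. With
$\omega=z/(1-rz)$, Eq.~(\ref{Minv}) gives
$\det\mathcal M(Y_z)=A_0[\,|1+\omega(r-b)|^2+|\omega|^2\mu_1\mu_2]$. Hence
\[
|1-rz|^2\det(1+Y_zY_z^\dagger)=A_0\left(1+\mu_{12}-2\,{\rm Re}\,bz\right).
\]
The average logarithm of the last factor is the logarithm of
$\frac12\bigl[1+\mu_{12}+\sqrt{(1+\mu_{12})^2-4|b|^2}\,\bigr]=\Lambda$.
\hfill$\square$

\section{Average logarithm in the orthogonal ensemble}
\label{appC}

\begin{lemma}
\label{coe}
Let $f(U)=\det(X_0+X_0'UX_0'')$ for one $N\times N$ matrix $U$. Then
\begin{align}
\av{|f|^2}_{\rm COE}&\le(N+1)\av{|f|^2}_{\rm CUE},\label{coeup}\\
\av{\ln|f|^2}_{\rm COE}&\ge\ln\av{|f|^2}_{\rm CUE}-c\ln(N+1).\label{coelow}
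\end{align}
\end{lemma}

\subsection{Upper bound}

The function $f$ is a linear combination of minors. Minors of different sizes are
orthogonal in both ensembles, by phase invariance, so we may consider one size
$k$. Let $a$ be the vector of coefficients. For $U=VV^T$, the Cauchy--Binet
formula expresses this part of $f$ as $(a,(\wedge^kV\otimes\wedge^kV)\,\omega)$,
where $\omega=\sum_{|J|=k}e_J\otimes e_J$ and $\|\omega\|^2=\binom Nk$. Each
$e_J\otimes e_J$ is in the orbit of the highest-weight vector of weight
$(2,\dots,2,0,\dots,0)$, with $k$ twos. Hence $\omega$ lies in one irreducible
representation. Its dimension is \cite{fulton}
\[
\binom Nk^2-\binom N{k-1}\binom N{k+1}
=\binom Nk^2\frac{N+1}{(k+1)(N-k+1)}\ge\frac1{N+1}\binom Nk^2 .
\]
By Schur orthogonality the mean square is at most $(N+1)\|a\|^2/\binom Nk$. This
proves Eq.~(\ref{coeup}).

\subsection{Lower bound}

We may assume that $X_0$ is invertible. The general case follows by perturbing
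$X_0$ and using the reverse Fatou lemma, since $\ln|f|^2$ is uniformly bounded
above. It is then enough to treat $f=\det(1-\cR U)$ with an arbitrary $N\times N$
matrix $\cR\ne0$. By Eq.~(\ref{binom}),
$\binom Nk^{-1}\le(N+1)\sup_{y>0}y^k/(1+y)^N$, so
\[
\av{|f|^2}_{\rm CUE}=\sum_k\frac{\sigma_k(\cR\cR^\dagger)}{\binom Nk}
\le(N+1)^2\sup_{y>0}\frac{\det(1+y\cR\cR^\dagger)}{(1+y)^N}.
\]
It suffices to show that, for every $y>0$,
\begin{equation}
\av{\ln|f|^2}_{\rm COE}\ge\ln\frac{\det(1+y\cR\cR^\dagger)}{(1+y)^N}
-c\sum_{j=1}^N\frac1j .
\label{ind}
\end{equation}

We use induction on $N$, the case $N=0$ being trivial. Write $U=V(z\oplus U')V^T$,
where $V$ is Haar distributed, $z$ is a uniform phase, $U'$ is a COE matrix of
size $N-1$, and all three are independent. Put $\tilde\cR=V^T\cR V$. Apply
Lemma~\ref{port} to the matrix $X$ obtained from $\tilde\cR$ by multiplying all
rows and columns except the first by $y^{1/4}$. The Schur formula gives
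$f=(1-rz)\det(1-y^{-1/2}Y_zU')$. By the induction hypothesis and Lemma~\ref{port},
\[
\av{\ln|f|^2}\ge\av{\ln(A_0\Lambda)}-(N-1)\ln(1+y)-c\sum_{j<N}1/j .
\]
Equation~(\ref{schur}) with $u=v=\sqrt y$ gives $\det(1+y\cR\cR^\dagger)=A_0\Xi$,
where $\Xi=1+\sqrt y(\mu_1+\mu_2)+y\mu_{12}$. The test vector $(1,\sqrt y)$ gives
\[
(1+y)\Lambda\ge\Xi\,(1-\epsilon),\qquad
\epsilon=\sqrt y\left(\sqrt{\mu_1}-\sqrt{\mu_2}\right)^2/\Xi .
\]
Equation~(\ref{ind}) follows once we show that $\av{-\ln(1-\epsilon)}\le c/N$.

Let $v$ now denote the first column of $V$ and $\bar v$ its complex conjugate.
Define
\[
n_1=\bar v^\dagger\frac{y\cR\cR^\dagger}{1+y\cR\cR^\dagger}\bar v,\qquad
n_2=v^\dagger\frac{y\cR^\dagger\cR}{1+y\cR^\dagger\cR}v,\qquad
n_3=v^T\sqrt y\,\cR(1+y\cR^\dagger\cR)^{-1}v .
\]
The inverse of the matrix (\ref{schur}) is a corner of
$\mathcal M(\sqrt y\,\tilde\cR)^{-1}$. Comparison with Eq.~(\ref{Minv}) yields
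$1-n_1=(1+\sqrt y\mu_2)/\Xi$, $1-n_2=(1+\sqrt y\mu_1)/\Xi$, and
$n_3=\sqrt y\,b/\Xi$. It follows that
\[
\sqrt y\mu_1/\Xi=n_1(1-n_2)-|n_3|^2,\qquad
\sqrt y\mu_2/\Xi=n_2(1-n_1)-|n_3|^2 .
\]
Write $n_i=\sin^2\alpha_i$ with $\alpha_i\in[0,\pi/2]$ for $i=1,2$. Then
\begin{equation}
\epsilon\le|n_1-n_2|,\qquad \sqrt\epsilon\le|\sin(\alpha_1-\alpha_2)|+|n_3| .
\label{eps}
\end{equation}

The matrices defining $n_1$ and $n_2$ have the same spectrum, contained in
$[0,1]$. Thus $n_1$ and $n_2$ have a common mean $\kappa=\sin^2\alpha_0\in(0,1)$
and variance at most $\kappa(1-\kappa)/N$. Moreover,
$n_i-\kappa=\sin(\alpha_i-\alpha_0)\sin(\alpha_i+\alpha_0)$ and
$\sin(\alpha_i+\alpha_0)\ge\sqrt{\kappa(1-\kappa)}$. Hence
$\av{\sin^2(\alpha_i-\alpha_0)}\le1/N$. The matrix $T$ defining $n_3$ has norm at
most $1/2$, so $\av{|n_3|^2}\le2\|T\|_{\rm HS}^2/[N(N+1)]\le1/(2N)$. By
Eq.~(\ref{eps}) and the triangle inequality, $\av{\epsilon}\le8/N$.

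If $|n_1-n_2|\le1/2$, then $-\ln(1-\epsilon)\le2\epsilon$. The opposite event has
probability at most $c\,\ee^{-N/c}$, by concentration of Lipschitz functions on
the sphere \cite{ledoux}. By the Cauchy--Schwarz inequality, it remains to check
that $\av{\ln^2(1-\epsilon)}\le c$. Suppose $\kappa\ge1/2$, and use
$1-\epsilon\ge\min(n_1,n_2)$. In an eigenbasis, each $n_i$ is a convex combination
of the variables $\kappa N|v_j|^2$. The function $\ln^2\min(x,1)$ is convex and
nonincreasing, and ${\rm Prob}(N|v_j|^2\le x)\le x$. Thus $\av{\ln^2n_i}\le c$.
For $\kappa<1/2$ the same argument applies to $1-n_i$. This proves
Eq.~(\ref{coelow}). \hfill$\square$

\subsection{Proof of Proposition~\ref{quench}}

Lemma~\ref{cue} and Eq.~(\ref{coelow}) extend to sums of squares. To see this,
take weights $\pi_l$ proportional to $\av{|f_l|^2}_{\rm CUE}$ and use
$\ln\sum_l|f_l|^2\ge\sum_l\pi_l\ln(|f_l|^2/\pi_l)$.

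Suppose first that all cavities are of CUE type. Each determinant in $\cY$ is
linear in the minors of each $U_x$. By orthogonality of the minors, averaging over
one cavity leaves a sum of squares of functions that are linear in the minors of
each remaining cavity. These functions need not be determinants, but
Lemma~\ref{cue} does not require it. Applying that lemma to the cavities in turn,
we obtain
\[
\av{\ln\cY}\ge\ln\overline{\cY}-c\sum_x\ln(N_x+1).
\]
Now change the required cavities to COE type, one at a time. With the other
matrices fixed, Eq.~(\ref{coelow}) and Jensen's inequality show that the change at
$x$ lowers $\av{\ln\cY}$ by at most $c\ln(N_x+1)$. The displayed bound therefore
holds for every choice of ensembles, with a larger $c$.

Finally, Eq.~(\ref{coeup}) gives $\av{\cY}\le\overline{\cY}\prod_x(N_x+1)$. We
average the inequality $|\ln u|\le2\ln(1+u)-\ln u$ with $u=\cY/\overline{\cY}$ and
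apply Jensen's inequality to the first term. This proves the proposition.
\hfill$\square$

\end{document}
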